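# On the Evolvability of Monotone Conjunctions with the (1+1) EA under All Exchangeable Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Diochnos (2021) proved that a (1+1) evolutionary algorithm (EA) evolves monotone conjunctions under Bernoulli$(p)^n$ distributions for $p\in(0,1/3]\cup\{1/2\}$, and asked whether it does so more generally. His bound is $O(n^2q/\delta)$ generations, where $q$ limits the length of the hypotheses and $\delta$ is the failure probability. We prove that the same mechanism converges for every $p\in(0,1)$, within $O(n^2\log(1/\delta)+nq\log q)$ generations. We then dispense with independence: the mechanism converges in polynomial time under every *exchangeable* distribution, that is, every distribution invariant under permutations of the variables. A variant, whose representations are still plain conjunctions, handles all exchangeable distributions with a single setup. Finally, exchangeability cannot be replaced by independence. Under a product distribution whose marginals are all within $\sqrt\varepsilon$ of $1/2$, the mechanism needs $n^{\Omega(\log(1/\varepsilon))}$ generations or examples to become $\varepsilon$-optimal, however it is tuned.

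## 1. Introduction

In the framework of *evolvability* (Valiant, 2009), a hypothesis approaches an unknown target through random mutation and selection. It never inspects a labeled example. Its only feedback is a noisy estimate of how often it agrees with the target. Feldman (2008) showed that this model has the power of learning with correlational statistical queries, by means of representations that record the state of a learning algorithm. Much less is known when the representation is the natural one and the mutations are those of a standard evolutionary algorithm.

**Importance of the Problem and Motivation.** Monotone conjunctions with independent bit flips are the basic instance of this question. Even here, convergence has been established only for independent variables with a common bias $p\in(0,1/3]\cup\{1/2\}$. We would like to know which property of these distributions makes evolution succeed.

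**Brief Overview of Contributions.** Symmetry among the variables suffices, even if nothing else is known about the distribution. Independence of the variables does not suffice.

### 1.1 Models Related to Our Work

#### 1.1.1 Evolutionary Algorithms

The (1+1) EA keeps one string of $n$ bits (Droste, Jansen, & Wegener, 2002). In each generation it forms one offspring by *standard bit mutation*, in which the bits flip independently with probability $1/n$. Selection then retains the parent or the offspring. For us, the string marks the variables that occur in a monotone conjunction.

#### 1.1.2 Evolvability

Fix a target $c$ and a distribution $D$ on $\{0,1\}^n$. The *error* and the *performance* of a hypothesis $h$ are
$$\mathrm{err}(h)=\Pr_{x\sim D}(h(x)\ne c(x)),\qquad \mathrm{Perf}_D(h,c)=1-2\,\mathrm{err}(h).$$
Selection compares a parent $h$ with an offspring $h'$ through their empirical performances $\nu_h$ and $\nu_{h'}$, each measured on its own fresh sample of size $s$. For a *tolerance* $t$, it accepts $h'$ with probability
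$$1\ \text{ if }\nu_{h'}-\nu_h>t,\qquad \tfrac12\ \text{ if }|\nu_{h'}-\nu_h|\le t,\qquad 0\ \text{ otherwise.}\tag{1}$$
The tolerance may depend on the parent, provided that it stays between two polynomially related inverse polynomials. From any initial hypothesis, evolution must reach performance above $1-\varepsilon$ with probability at least $1-\delta$, using $\mathrm{poly}(n,1/\varepsilon,1/\delta)$ generations and examples.

### 1.2 Related Work

Valiant (2009) evolved monotone conjunctions under the uniform distribution with a *swapping algorithm*, which examines all additions, deletions and swaps of one variable. Diochnos and Turán (2009) simplified the analysis and found local optima for this neighborhood under product distributions. Diochnos (2016) extended the swapping algorithm to Bernoulli$(p)^n$ distributions, with parameters adapted to $p$. Angelino and Kanade (2014) drew attention to the lack of simple mechanisms for biased product distributions. Some restriction on the distribution is unavoidable, because conjunctions are not evolvable distribution-independently with Boolean loss (Feldman, 2011).

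The closest work is that of Diochnos (2021), whose algorithm we analyze. His main theorem covers $p\in(0,1/3]\cup\{1/2\}$ in $O(n^2q/\delta)$ generations, with $q=\lceil\log_{1/p}(3/\varepsilon)\rceil$. For $0<\alpha\le3/13$ he also gives a uniform setup for $p\in[\alpha,1/3-4\alpha/9]\cup\{1/3,1/2\}$, whose sample bound contains the factor $(6/\varepsilon)^{4\lceil\log_2(1/\alpha)\rceil}$. Alchirch, Diochnos, and Papakonstantinopoulou (2022) gave experimental evidence of convergence for other values of $p$. Fidalgo and Ye (2025) also simulate evolution under non-uniform distributions.

Exchangeable distributions have been studied in agnostic learning (Wimmer, 2010; Feldman & Kothari, 2015). They include all Bernoulli$(p)^n$ distributions, their mixtures, and the uniform distribution on inputs of any given Hamming weight.

### 1.3 Contributions

Our first result concerns the algorithm of Diochnos (2021). We change only its numerical parameters.

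**Theorem 1** (Informal Version of Theorems 4 and 5)**.** *The (1+1) EA evolves monotone conjunctions under every exchangeable distribution with $\mathrm{poly}(n,1/\varepsilon,\log(1/\delta))$ generations and examples. Under Bernoulli$(p)^n$, for any $0<p<1$, it takes $O(n^2\log(1/\delta)+nq\log q)$ generations.*

Here the length limit $q$ depends on the distribution. Our second result removes this dependence.

**Theorem 2** (Informal Version of Theorem 6)**.** *A variant of the (1+1) EA that is given only $n$, $\varepsilon$ and $\delta$ evolves monotone conjunctions efficiently under all exchangeable distributions.*

Diochnos (2021) motivates standard bit mutation by its potential to escape local optima under product distributions. Our third result shows that it cannot always do so efficiently.

**Theorem 3** (Informal Version of Theorem 7)**.** *No (1+1) mechanism on monotone conjunctions whose mutations treat all variables alike is efficient under all product distributions, even if its parameters depend on the distribution.*

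The earlier analysis proves that, as long as enough of the target is missing, longer hypotheses perform better. This ordering fails for general $p$. We use instead the fact that the error takes only polynomially many values. These can be grouped into fitness levels without determining their order. Exchangeable distributions also create plateaus, which we show are crossed by neutral mutations.

## 2. Preliminaries

Throughout, $n\ge2$, $0<\varepsilon<1$, $0<\delta\le1/2$ and $\theta=\varepsilon/5$. We write $H_q$ for the $q$-th harmonic number. We identify a monotone conjunction with the set of its variables, a subset of $[n]$. For a hypothesis $h$, let
$$k=|c|,\quad \ell=|h|,\quad m=|h\cap c|,\quad u=|c\setminus h|,\quad r=|h\setminus c|.$$
As in Diochnos (2021), the variables counted by $u$ are *missing* and those counted by $r$ are *redundant*. The *type* of $h$ is $(m,r)$. The *layer* $\mathcal S_\ell$ consists of all hypotheses of length $\ell$. The *gain* of a mutation from $h$ to $h'$ is $\mathrm{err}(h)-\mathrm{err}(h')$. We call $h$ *finished* if $\mathrm{err}(h)\le2\theta$.

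Standard bit mutation flips exactly one prescribed bit with probability at least $1/(en)$, and exactly two prescribed bits with probability at least $1/(en^2)$. We also use two standard facts.

**Proposition 1** (Hoeffding, 1963)**.** *The average of $s$ independent random variables with values in $[-1,1]$ differs from its mean by at least $z$ with probability at most $2e^{-sz^2/2}$.*

**Proposition 2** (Additive Drift; He & Yao, 2001)**.** *Let a process take values in an interval of length $M$. Suppose that before a stopping time $\tau$ its expected increment, given the past, is always at least $\rho>0$. Then $\mathbf E[\tau]\le M/\rho$.*

### 2.1 The Algorithm

**Algorithm 1** (one generation; Diochnos, 2021)**.** The parameters are a *frontier* $q$, a tolerance $t$ and a sample size $s$. The parent $h$ has length at most $q$.

1. Obtain $h'$ from $h$ by standard bit mutation.
2. *Admit* $h'$ if $|h'|\le q$. Otherwise keep $h$.
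3. If $h'$ was admitted, select between $h$ and $h'$ by (1).

For this algorithm and its later variant, let $t_{\min}$ and $t_{\max}$ be the smallest and largest tolerances used. In the *clipped run*, each empirical performance is replaced by the nearest number within $t_{\min}/4$ of the true performance. The clipped run is a Markov chain, and Lemma 6 will transfer our conclusions from it to the actual run.

Suppose that an admitted offspring has gain $\Delta$ and the current tolerance is $t$. In the clipped run, $\nu_{h'}-\nu_h$ is within $t/2$ of $2\Delta$. The offspring is therefore accepted

- **(S1)** always, if $\Delta>t$;
- **(S2)** with probability at least $1/2$, if $\Delta\ge-t/4$;
- **(S3)** with probability at most $1/2$, if $\Delta\le0$;
- **(S4)** never, if $\Delta<-t$.

## 3. Foundations for Evolvability

In Sections 3 to 5, $D$ is exchangeable. Define
$$a_j=\Pr(x_1=\dots=x_j=1\text{ and }x\ne1^n)\quad(0\le j\le n),\qquad d_j=a_j-a_{j+1}\quad(0\le j<n).$$
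The sequence $(a_j)$ is nonincreasing and $a_n=0$. Under Bernoulli$(p)^n$ we have $d_j=p^j(1-p)$. All monotone conjunctions agree on $1^n$, so
$$\mathrm{err}(h)=a_\ell+a_k-2a_{k+r}.\tag{2}$$
Thus the error depends only on the type. Within a layer it is nonincreasing in $m$.

**Lemma 1** (Elementary Mutations)**.** *We have $d_j\ge a_j/n$ for all $j<n$. Adding a missing variable has gain $d_\ell$. Swapping a redundant variable for a missing one has gain $2d_{k+r-1}$. If $u=0$, deleting a redundant variable has gain $d_{\ell-1}$.*

*Proof.* By exchangeability, $d_j$ is the probability that $j$ prescribed variables are 1 and one other prescribed variable is 0. Hence $(d_j)$ is nonincreasing, and $a_j=\sum_{i\ge j}d_i\le nd_j$. The gains follow from (2), noting that $k+r=\ell$ when $u=0$. □

A swap may have zero gain. For example, this happens when every input has fewer than $k+r-1$ ones. The next lemma will show that hypotheses with a useful mutation are nevertheless not too rare.

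**Lemma 2** (Random Hypotheses)**.** *Suppose that $a_j\ge z$ and $a_k\ge z$, where $z>0$. If $A$ is uniform in $\mathcal S_j$, then $a_{|A\cup c|}\ge z^2/2$ with probability at least $z^2/2$.*

*Proof.* Let $W$ be the number of ones in $x\sim D$, and put $Y_i=\mathbf 1_{W<n}\binom Wi/\binom ni$. Given $W$, the input is uniform among inputs of that weight. Hence $a_i=\mathbf E[Y_i]$ and $\mathbf E_A[a_{|A\cup c|}]=\mathbf E[Y_jY_k]$. As $Y_i$ is nonincreasing in $i$, for $i=\max\{j,k\}$ we get
$$\mathbf E_A[a_{|A\cup c|}]\ge\mathbf E[Y_i^2]\ge a_i^2\ge z^2.$$
The claim follows because $0\le a_{|A\cup c|}\le1$. □

## 4. Analysis of the (1+1) Evolutionary Algorithm

### 4.1 Fitness Levels

Let $N\ge2$ bound the number of types available to the algorithm. Sort the corresponding errors, and cut the list wherever two consecutive values differ by more than $t$. We call the pieces *$t$-levels*. A level is *better* than another if its errors are smaller.

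**Lemma 3** (Levels)**.** *Consider a period of a clipped run in which all tolerances are at most $t$.*

1. *The $t$-level of the hypothesis never gets worse.*
2. *An admitted offspring with gain at least $Nt$ is accepted and lies in a strictly better $t$-level.*
3. *The error never exceeds an earlier value by $Nt$ or more.*

*Proof.* A move to a worse level has gain below $-t$, so (S4) excludes it. Errors in one level differ by at most $(N-1)t$. Together with (S1), this gives the other two claims. □

### 4.2 Convergence

For Algorithm 1 with $q\ge1$, we take $N=(q+1)^2$ and $t=\gamma/N$, where $\gamma>0$ will be chosen later. Call $h$ *steep* if one of the following holds:

- **(a)** $u\ge1$, $\ell<q$ and $d_\ell\ge\gamma$;
- **(b)** $u=0$, $r\ge1$ and $d_{\ell-1}\ge\gamma$;
- **(c)** $u\ge1$, $r\ge1$, $\ell=q$ and $2d_{k+r-1}\ge\gamma$.

The next proof is a fitness-level argument with a tail bound, in the manner of Witt (2014).

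**Lemma 4** (Steep Hypotheses)**.** *Let $V$ be the total number of generations with a steep parent in the clipped run of Algorithm 1. Put $\Lambda=en(q+1)H_q+2en^2$. Then $\mathbf E[V]\le\Lambda$ and*
$$\Pr\big(V\ge2\Lambda+2en^2\ln(2/\delta)\big)\le\delta/2.$$

*Proof.* By Lemma 1, a steep parent produces an admitted offspring of gain at least $\gamma$ with probability at least $\pi$. Here $\pi$ is $u/(en)$, $r/(en)$ or $ur/(en^2)$ in cases (a), (b) and (c), respectively. By Lemma 3, the type of the parent never occurs again after such a mutation. So $V$ is stochastically dominated by a sum of independent geometric variables, one for each steep type, with these success probabilities.

We sum $1/\pi$ over the steep types. In case (a), each of at most $q$ values of $r$ contributes at most $enH_q$. Case (b) contributes at most $enH_q$. In case (c) the difference $r-u=q-k$ is fixed, so the contribution is at most $en^2\sum_{i\ge1}i^{-2}\le2en^2$. Thus $\sum1/\pi\le\Lambda$, which bounds $\mathbf E[V]$.

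Let $\lambda=1/(2en^2)$. A geometric variable $Z$ with success probability $\pi\ge2\lambda$ satisfies
$$\mathbf E[e^{\lambda Z}]\le\mathbf E[(1-\lambda)^{-Z}]=\frac{\pi}{\pi-\lambda}\le e^{2\lambda/\pi}.$$
Therefore $\mathbf E[e^{\lambda V}]\le e^{2\lambda\Lambda}$, and Markov's inequality gives the tail bound. □

To cross plateaus, we compare evolution with an unbiased walk on a layer. The contraction estimate for that walk is a form of path coupling (Bubley & Dyer, 1997).

**Lemma 5** (Plateaus)**.** *Consider a clipped run with standard bit mutation that admits every offspring of the same length as its parent. Let $G=\{g\in\mathcal S_\ell:|g\cap c|\ge m_0\}$ contain a fraction $\rho>0$ of $\mathcal S_\ell$. From any hypothesis in $\mathcal S_\ell$, the expected time to enter $G$ or leave $\mathcal S_\ell$ is at most $6n\ln(en)/\rho$.*

*Proof.* Let $Q(h,g)$ be the probability that standard bit mutation turns $h$ into $g$. Define a Markov kernel $K$ on $\mathcal S_\ell$ by $K(h,g)=Q(h,g)/2$ for $g\ne h$, with the remaining mass on $h$. It is symmetric, so the uniform distribution is stationary.

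Call a function $\varphi$ on $\mathcal S_\ell$ *monotone* if it is a nondecreasing function of $m$. Let $\|\varphi\|$ be its largest increment between consecutive values of $m$. We first show that for monotone $\varphi$,
$$K\varphi\text{ is monotone}\quad\text{and}\quad\|K\varphi\|\le\Big(1-\frac1{2en}\Big)\|\varphi\|.\tag{3}$$
By symmetry, $K\varphi$ depends only on $m$. Let $h$ have a redundant variable $w$ and a missing variable $y$, and let $\sigma$ transpose them. Since $K(\sigma h,\sigma g)=K(h,g)$, pairing $g$ with $\sigma g$ gives
$$K\varphi(\sigma h)-K\varphi(h)=\sum_{g:\,w\in g,\ y\notin g}\big(K(h,g)-K(h,\sigma g)\big)\big(\varphi(\sigma g)-\varphi(g)\big).$$
Each second factor lies in $[0,\|\varphi\|]$. Each first factor is nonnegative. For $g=h$ this holds because $K(h,h)\ge1/2$. For $g\neq h$ it holds because reaching $\sigma g$ takes two more flips than reaching $g$.

The first factors sum to
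$$1-K\big(h,\{g:\sigma g=g\}\big)-2K\big(h,\{g:w\notin g,\ y\in g\}\big).$$
The first set here contains $n-2$ hypotheses that are one swap away from $h$, and the second contains $\sigma h$. Each swap has $K$-probability at least $1/(2en^2)$. The sum is therefore at most $1-1/(2en)$, which proves (3).

Now let $\varphi=\mathbf 1_G$. The function $K^i\varphi$ has mean $\rho$. By (3), its range has length at most $\min\{1,n(1-1/(2en))^i\}$. Hence the series
$$\psi=\sum_{i\ge0}(K^i\varphi-\rho)$$
converges to a monotone function whose range has length at most $\lceil2en\ln n\rceil+2en\le6n\ln(en)$. Moreover, $K\psi-\psi=\rho-\varphi$. Extend $\psi$ outside $\mathcal S_\ell$ by its maximum value.

Let the parent be $h\in\mathcal S_\ell\setminus G$, and let $g\in\mathcal S_\ell$ be an offspring. If $\psi(g)>\psi(h)$, then $g$ has nonnegative gain by (2), so it is accepted with probability at least $1/2$. If $\psi(g)<\psi(h)$, then $g$ has nonpositive gain, so it is accepted with probability at most $1/2$. Leaving the layer cannot decrease $\psi$. The expected increment of $\psi$ is thus at least $K\psi(h)-\psi(h)=\rho$. Proposition 2 completes the proof. □

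### 4.3 Complexity

**Lemma 6** (From Clipped to Actual Runs)**.** *Suppose that $Nt_{\max}\le\varepsilon/10$, and let*
$$s=\lceil32\,t_{\min}^{-2}\ln(8T/\delta)\rceil.\tag{4}$$
*If the clipped run reaches a finished hypothesis within $T$ generations with probability at least $1-\delta/2$, then the actual run satisfies*
$$\Pr\big(\mathrm{Perf}_D(h_T,c)>1-\varepsilon\big)\ge1-\delta.\tag{5}$$
*One may take $T=\lceil2M\rceil\lceil\log_2(2/\delta)\rceil$ if the expected time for the clipped run to finish is at most $M$ from every start.*

*Proof.* By Lemma 3, once the clipped run finishes, its error stays below $2\theta+\varepsilon/10=\varepsilon/2$. At most $2T$ estimates are made. By Proposition 1, each needs clipping with probability at most $\delta/(4T)$. The two runs therefore coincide except with probability $\delta/2$. For the last claim, apply Markov's inequality to consecutive blocks of $\lceil2M\rceil$ generations. □

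#### 4.3.1 Complexity Analysis under Bernoulli$(p)^n$ Distributions

We state the result for an interval of biases. A known bias $p$ corresponds to $\alpha=\beta=p$.

**Theorem 4.** *Let $0<\alpha\le\beta<1$, and set*
$$q=\min\{n,\lceil\log_{1/\beta}(3/\varepsilon)\rceil\},\qquad\gamma=\frac{\varepsilon}{10}\,\alpha^{q-1}\max\Big\{1-\beta,\frac{\varepsilon}{3n}\Big\},\qquad t=\frac{\gamma}{(q+1)^2}.$$
*For every $p\in[\alpha,\beta]$, every target and every initial hypothesis of length at most $q$, Algorithm 1 with sample size (4) achieves (5) under Bernoulli$(p)^n$ after*
$$T=\lceil2\Lambda+2en^2\ln(2/\delta)\rceil=O(n^2\log(1/\delta)+nq\log q)$$
*generations. The total sample size is $O(Tq^4\gamma^{-2}\log(T/\delta))$.*

*Proof.* We have $Nt=\gamma\le\varepsilon/10$. By Lemmas 4 and 6, it suffices to show that every unfinished hypothesis $h$ is steep.

Since $2\varepsilon/5<\mathrm{err}(h)\le1-p^n\le n(1-p)$, we have $1-p\ge\max\{1-\beta,\varepsilon/(3n)\}$. Hence $d_j\ge\gamma$ for all $j<q$. If $u=0$, then $r\ge1$ and (b) holds. If $u\ge1$ and $\ell<q$, then (a) holds.

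Suppose that $u\ge1$ and $\ell=q$. Then $q<n$, so $p^q\le\varepsilon/3$. We must have $r\ge1$, since otherwise $\mathrm{err}(h)\le p^q$. Also $p^k\ge\mathrm{err}(h)-p^q>\varepsilon/15$. Therefore
$$2d_{k+r-1}=2p^kp^{r-1}(1-p)\ge\frac{2\varepsilon}{15}\,p^{q-1}(1-p)\ge\gamma,$$
and (c) holds. □

For known $p$ we have $p^{q-1}\ge\varepsilon/3$, so $\gamma\ge\varepsilon^2\max\{1-p,\varepsilon/(3n)\}/30$. The sample size is thus bounded by one polynomial for all $p$. For $p\le1/2$ it is $\widetilde O(n^2/\varepsilon^4)$, where $\widetilde O$ hides powers of $\log(n/(\varepsilon\delta))$. For an unknown $p\in[\alpha,1/2]$ it is $\widetilde O\big(n^2(3/\varepsilon)^{2+2\log_2(1/\alpha)}\big)$.

**Remark.** The term $n^2\log(1/\delta)$ is necessary for this algorithm. Take $\alpha=\beta=1/2$, $4\le q\le n-2$ and $k=q-2$, and start with $u=2$ and $r=4$. In general $\mathrm{err}(h)=2^{-k}+2^{-\ell}(1-2^{1-u})$, so the initial error exceeds $\varepsilon/2$. Every other admitted type with $u\ge2$ is worse by at least $2^{-q-2}>t$. The clipped run can therefore change type only by flipping both a missing and a redundant variable. This has probability at most $8/n^2$ in each generation.

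#### 4.3.2 Complexity Analysis under Exchangeable Distributions

**Theorem 5.** *Let $D$ be any exchangeable distribution, and set*
$$q=\min\{j:a_j\le\theta\},\qquad\gamma=\theta^2/n,\qquad t=\gamma/(q+1)^2.$$
*For every target and every initial hypothesis of length at most $q$, Algorithm 1 with sample size (4) achieves (5) after $T=O(n^3\varepsilon^{-2}\log^2n\,\log(1/\delta))$ generations.*

*Proof.* If $q=0$, the only hypothesis has error at most $a_0\le\theta$. So assume $q\ge1$. By Lemma 1, $d_j\ge\theta/n\ge\gamma$ for $j<q$. An unfinished hypothesis is therefore steep unless $u\ge1$ and $\ell=q$.

Suppose that an unfinished hypothesis of length $q$ exists. Then (2) gives $a_k>\theta$. Hence $k<q$, and every member of $\mathcal S_q$ has a redundant variable. Let
$$G=\{g\in\mathcal S_q:\ a_{|g\cup c|-1}\ge\theta^2/2\}.$$
This set has the form required in Lemma 5. Its members are steep, by (b) if $u=0$, and by (c) and Lemma 1 if $u\ge1$.

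To estimate the size of $G$, generate a uniform $g\in\mathcal S_q$ by adding a random new variable to a uniform $A\in\mathcal S_{q-1}$. Then $|g\cup c|-1\le|A\cup c|$. By Lemma 2, $G$ contains at least a fraction $\theta^2/2$ of the layer.

Call a maximal sequence of consecutive hypotheses that are neither finished nor steep an *excursion*. An excursion stays in $\mathcal S_q\setminus G$. By Lemma 5, its expected length, given the history at its start, is at most $R=12n\ln(en)/\theta^2$. At most $V+1$ excursions occur before the run finishes. By Lemma 4, the expected time to finish is at most
$$\Lambda+(\Lambda+1)R=O(n^3\varepsilon^{-2}\log^2n).$$
Since $Nt=\gamma\le\varepsilon/10$, Lemma 6 applies. □

## 5. Uniform Setup

Without knowledge of $D$ we cannot choose the frontier. A hypothesis that is too long needs a large tolerance, so that it can shed variables by neutral mutations. Recognizing a useful swap, however, needs a small tolerance. The swapping algorithm uses different tolerances for short and long hypotheses (Diochnos & Turán, 2009; Diochnos, 2016). As we do not know which hypotheses are long, we let the *parity* of the length decide. Set
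$$N=4n^2,\quad t_1=\frac{\theta}{nN},\quad\zeta=\frac{t_1}{4},\quad t_0=\frac{\zeta^2}{nN},\quad L=\Big\lceil\frac{104Nn^5}{\zeta^2}\Big\rceil,\quad\eta=\frac1{4L}.$$

**Algorithm 2** (one generation)**.** The parent $h$ is any monotone conjunction.

1. Obtain $h'$ by standard bit mutation. Independently toss a coin that shows heads with probability $\eta$.
2. Admit $h'$ if $|h'|\in\{|h|,|h|-2\}$, or if $|h'|=|h|\pm1$ and the coin shows heads. Otherwise keep $h$.
3. If $h'$ was admitted, select by (1), with tolerance $t_0$ if $|h|$ is even and $t_1$ if $|h|$ is odd.

The algorithm stores nothing besides the conjunction. We have $t_1=\varepsilon/(20n^3)$ and $t_1^4\le t_0\le t_1$, so the tolerances are polynomially related, as the model requires.

**Theorem 6** (One Setup for All Exchangeable Distributions)**.** *There is a bound $T=\mathrm{poly}(n,1/\varepsilon)\cdot\log(1/\delta)$, depending only on $n,\varepsilon,\delta$, such that Algorithm 2 with sample size (4) achieves (5) for every exchangeable distribution, every target and every initial hypothesis.*

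*Proof.* We work with the clipped run. There are at most $(n+1)^2\le N$ types, and Lemma 3 applies to the entire run with $t=t_1$.

Call $h$ *ready* if flipping some single bit has gain at least $Nt_1=\theta/n$. Call $h$ *stalled* if it is neither ready nor finished. Every stalled hypothesis satisfies
$$a_\ell\le\theta<a_k\qquad\text{and}\qquad r\ge2.\tag{6}$$
Indeed, an unfinished hypothesis with $a_\ell>\theta$ is ready by Lemma 1, through an addition if $u\ge1$ and through a deletion if $u=0$. Thus $a_\ell\le\theta$, and (2) gives $a_k>\theta$. It follows that $\ell>k$, that is, $r>u$. If $r=1$, then $u=0$ and one deletion produces $c$, with gain above $2\theta$. This proves (6).

The *quiet process* is the clipped run with every coin showing tails. Its length never increases and never changes parity. From any state, the clipped run agrees with the quiet process for $L$ generations with probability at least $3/4$. Consequently, if the quiet process reaches a set in expected time at most $L/2$, then the clipped run reaches that set within $L$ generations with probability at least $1/4$.

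Put $\kappa=\eta/(2en)$. A prescribed single flip to which (S2) applies is produced, admitted and accepted with probability at least $\kappa$. We now describe four phases that lead from a stalled hypothesis to one that is not stalled. If this goal is reached early, the remaining phases are skipped.

**Phase 1: reaching an odd length.** Skip this phase if $\ell$ is odd. Otherwise, add a missing variable if $u\ge1$, and delete a redundant variable if $u=0$. The gain is nonnegative, so this happens in the next generation with probability at least $\kappa$.

**Phase 2: shedding variables.** A stalled hypothesis of odd length has $\ell\ge3$. If $a_{\ell-2}\le\zeta$, deleting any two variables changes the error by at most $a_{\ell-2}-a_\ell\le t_1/4$. By (S2), the quiet process then becomes shorter with probability at least $\binom\ell2/(2en^2)$. Its expected time to reach a hypothesis that is not stalled or has $a_{\ell-2}>\zeta$ is therefore at most
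$$\sum_{\ell\ge3}\frac{4en^2}{\ell(\ell-1)}=2en^2\le L/2.$$

**Phase 3: returning to an even length.** Now $\ell$ is odd and $a_{\ell-2}>\zeta$. If $u=0$ or $a_{\ell-1}\le\zeta$, delete a redundant variable, which has gain at least $-\zeta$. Otherwise add a missing variable, which has nonnegative gain. By (S2), the required step happens in the next generation with probability at least $\kappa$. In both cases the new length $\ell'$ is even and $a_{\ell'-2}>\zeta$.

**Phase 4: approaching the target.** Run the quiet process for as long as it is stalled. Its tolerance is now always $t_0$, and each stalled hypothesis that it visits satisfies (6) and $a_{\ell-2}>\zeta$. For each such length $\ell$, let
$$G_\ell=\{g\in\mathcal S_\ell:\ c\subseteq g\ \text{ or }\ a_{|g\cup c|-1}\ge\zeta^2/2\}.$$

A stalled member of $G_\ell$ has an admitted two-bit mutation of gain at least $\zeta^2/n=Nt_0$. If $u=0$, delete two redundant variables, which gains at least $d_{\ell-2}\ge\zeta/n$. If $u\ge1$, use a swap. By Lemma 3 with $t=t_0$, the expected number of generations spent at such hypotheses is at most $eNn^2$.

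The set $G_\ell$ has the form required in Lemma 5. Generate a uniform $g\in\mathcal S_\ell$ by adding two random new variables to a uniform $A\in\mathcal S_{\ell-2}$. By Lemma 2, $a_{|A\cup c|}\ge\zeta^2/2$ with probability at least $\zeta^2/2$. Fix such an $A$. If $c\subseteq A$, then $g\in G_\ell$. Otherwise the first added variable lies in $c$ with probability at least $1/n$, and then $|g\cup c|-1\le|A\cup c|$. Hence $G_\ell$ contains at least a fraction $\zeta^2/(2n)$ of its layer.

By Lemma 5 and $\ln(en)\le n$, each stay in $\mathcal S_\ell\setminus G_\ell$ has expected length at most $12n^3/\zeta^2$. A stay begins at the start of the phase, after one of at most $n$ decreases in length, or after a generation in some $G_\ell$. The expected duration of the phase is thus at most
$$eNn^2+(1+n+eNn^2)\,\frac{12n^3}{\zeta^2}\le\frac{52Nn^5}{\zeta^2}\le L/2.$$

It remains to combine the phases. A ready hypothesis moves to a better $t_1$-level in the next generation with probability at least $\kappa$. So, from any state, a block of $2L+3$ generations reaches a finished hypothesis or a better $t_1$-level with probability at least $\kappa^3/16$. There are at most $N$ such levels, and the level never gets worse. The expected time to finish is therefore at most $16N(2L+3)/\kappa^3$, which is polynomial in $n$ and $1/\varepsilon$. Since $Nt_1\le\varepsilon/10$, Lemma 6 applies. □

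## 6. A Lower Bound under Product Distributions

A *symmetric (1+1) mechanism* keeps one monotone conjunction and proceeds as follows in each generation.

1. It chooses a number of deletions, a number of additions, a tolerance and a sample size. These choices may be random, and may depend on the distribution and on the entire history.
2. It forms the offspring by deleting that many variables of the parent and adding that many variables from outside the parent. The two sets are drawn uniformly and independently.
3. It selects by (1).

Such mutations are unbiased with respect to the positions of the bits (cf. Lehre & Witt, 2012). Refusing an offspring because of its length amounts to choosing no deletions and no additions. The definition therefore covers Algorithms 1 and 2 with any parameters, and with any fixed or self-adjusting mutation rate.

**Theorem 7.** *Let $n$ be sufficiently large, let $J$ be an integer with $4\le J\le n^{1/5}$, and let $\varepsilon=4^{-J}$. There are a target and a product distribution with all marginals in $[1/2,(1+\sqrt\varepsilon)/2]$ for which the following holds. Any symmetric (1+1) mechanism that starts from the empty conjunction and uses sample sizes at most $n^J$ reaches performance at least $1-\varepsilon$ within $n^{J/10}$ generations with probability at most $n^{-J/20}$.*

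For $J=\lceil\log_2n\rceil$ the accuracy is inverse polynomial, while the bound is $n^{\Omega(\log n)}$.

*Proof.* **The instance.** Let $k=2J$ and $\xi=2^{-J}$. The variables of $c$ have marginal $(1+\xi)/2$, and all others have marginal $1/2$. The probability that $c$ is true is $C=\varepsilon(1+\xi)^{2J}\in[\varepsilon,2\varepsilon]$, and
$$\mathrm{err}(h)=C+2^{-\ell}\big((1+\xi)^m-2^{m+1}C\big).$$
The expression in parentheses is positive for $m<J$. For $m\le J-2$, its increment from $m$ to $m+1$ is at least $\xi-2^{J-1}C\ge0$. Thus, within a layer, the error is *nondecreasing* in $m$ for $m<J$.

If $\ell\ge n^{1/4}$, then
$$|\mathrm{err}(h)-C|\le\Pr(h\text{ is true})\le(2/3)^{n^{1/4}}<\varepsilon/2.\tag{7}$$
Call $h$ *critical* if $\ell<n^{1/4}$ and $m\ge J$. We have shown that every other hypothesis has error above $\varepsilon/2$. It suffices to bound the probability of producing a critical offspring.

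**A potential.** For $S\subseteq[n]$, let $X_j(S)$ be the probability that a uniform $j$-element subset of $S$ is contained in $c$. Set $X_0(S)=1$, and $X_j(S)=0$ for $j>|S|$. Let $h^*=h$ if $|h|\le n/2$, and $h^*=[n]\setminus h$ otherwise. Define
$$\Psi(h)=\sum_{j=1}^Jn^{j/2}X_j(h^*).$$
Then $\Psi(\emptyset)=0$ and $0\le\Psi\le2n^{J/2}$. A critical hypothesis has $\Psi(h)\ge n^{J/2}/\binom\ell J\ge n^{J/4}$.

**Mutation.** Condition on the history and on the choices in step 1. We claim that
$$\mathbf E[\Psi(h')]\le\Psi(h)+1.\tag{8}$$
Put $S=h^*$, $\bar S=[n]\setminus S$ and $S'=(h')^*$. The set $S'$ is the union of independent uniform subsets of $S$ and $\bar S$, of fixed sizes. If $S'$ is empty, (8) is trivial. Otherwise let $f=|S'\cap\bar S|/|S'|$.

Let $\omega_{j,i}$ be the probability that a uniform $j$-element subset of $S'$ has exactly $i$ elements in $\bar S$, with $\omega_{j,i}=0$ if $j>|S'|$. Then
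$$\mathbf E[X_j(S')]=\sum_{i=0}^j\omega_{j,i}\,X_{j-i}(S)\,X_i(\bar S).$$
For $1\le j\le J$ we have $\omega_{j,0}\le1-f$, and $\omega_{j,i}\le Jf$ when $i\ge1$. Since $|\bar S|\ge n/2$, we also have $X_i(\bar S)\le(4J/n)^i$. Hence
$$\mathbf E[\Psi(h')]\le(1-f)\Psi(h)+f\,(1+\Psi(h))\cdot J\sum_{i\ge1}\Big(\frac{4J}{\sqrt n}\Big)^i.$$
For large $n$, the factor $J\sum_{i\ge1}(4J/\sqrt n)^i$ is at most $8J^2/\sqrt n\le1$. This proves (8).

**Selection.** Modify the process so that it rejects every critical offspring. This changes nothing until the first critical offspring is produced. Under the same conditioning, the acceptance probability is a function $A(m')$ of $m'=|h'\cap c|$.

Suppose that $|h'|<n^{1/4}$. A larger error makes $\nu_{h'}$ stochastically smaller, so $A$ is nonincreasing for $m'<J$. It is zero for $m'\ge J$. On the other hand, $\Psi(h')$ is a nondecreasing function of $m'$. The two are therefore nonpositively correlated, and (8) gives
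$$\mathbf E\big[A(m')(\Psi(h')-\Psi(h))\big]\le\mathbf E[A(m')]\cdot\mathbf E[\Psi(h')-\Psi(h)]\le1.$$

Suppose that $|h'|\ge n^{1/4}$. By (7), the law of $\nu_{h'}$ is within total variation distance $n^J(2/3)^{n^{1/4}}$ of its law for error exactly $C$. So $A(m')$ is within this amount of a constant in $[0,1]$. By (8), the expected increase of $\Psi$ is at most $1+2n^{3J/2}(2/3)^{n^{1/4}}$, which is at most 2 for large $n$.

The modified process therefore satisfies $\mathbf E[\Psi(h_i)]\le2i$. By (8) and Markov's inequality, the offspring of $h_i$ is critical with probability at most $(2i+1)n^{-J/4}$. Summing over $0\le i<T$, where $T\le n^{J/10}$, gives at most $T^2n^{-J/4}\le n^{-J/20}$. □

## 7. Conclusion

The question of Diochnos (2021) has a positive answer for all Bernoulli$(p)^n$ distributions and for all exchangeable distributions, and a negative answer for general product distributions. The polynomial in Theorem 6 has large degree, and we have not tried to reduce it. Is there a uniform setup whose cost is close to that of Theorem 5? Theorem 7 does not cover mutators that distinguish between variables or produce many offspring. Can such a mutator, using only plain conjunctions, succeed under every product distribution?
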